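# A Short Proof of Weak Recovery by Belief Propagation with Imperfect Side-information

Claude

*Autonomous unpublished manuscript*

***Abstract*— Kadavankandy, Avrachenkov, Cottatellucci and Sundaresan showed that Belief Propagation (BP), helped by a few unreliable cues, recovers a small dense subgraph of a sparse random graph at every positive signal-to-noise ratio. They obtained their error bound from Gaussian density evolution. We prove the same bound, with the same constants, without studying the distribution of any message. BP is asymptotically at least as accurate as any test that sees only a node's own cue and its number of cued neighbours. That number is asymptotically Poisson, and the inequality $\min(x,y)\le\sqrt{xy}$ then gives exactly the published bound. The proof is self-contained and also gives a bound at finite average degree.**

***Index Terms*— Subgraph detection, Belief Propagation, side-information, Bhattacharyya bound**

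## I. Introduction and Related Literature

In the hidden community problem, an unknown set of $K$ nodes is to be found in a random graph on $n$ nodes. Pairs inside the set are linked with probability $p$, and other pairs with probability $q<p$. The difficulty is measured by the signal-to-noise ratio

$$\lambda=\frac{K^2(p-q)^2}{(n-K)q}. \tag{1}$$

Without side-information, BP recovers a small community when $\lambda>1/e$ and fails when $\lambda<1/e$ [3], [4]. In [1], [2] the authors showed that this threshold disappears when some nodes, called cues, are flagged as likely members.

The proof in [1], [2] first couples a neighbourhood in the graph to a Galton-Watson tree and derives distributional recursions for the messages. It then shows that the messages become Gaussian at large degree, bounds a recursion for their variance, and estimates four Gaussian tails. In [5], following [4], the authors analyse BP with side-information without Gaussian limits. That route still needs the coupling, an estimate of the Bhattacharyya coefficient in terms of a moment of the messages, and the monotonicity of that moment in the depth [5, Lemmas 10, 4 and 7].

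*Our Contributions:* We prove [1, Theorem 1] without any of these steps. Our observation is that its right-hand side is the large-degree limit of the Bhattacharyya bound for just two observations: the cue of a node and the number of its cued neighbours. It therefore suffices to know that BP is asymptotically the best local test, which we verify by writing down the probability of a neighbourhood. The argument also shows that counting cued neighbours achieves weak recovery by itself.

The ingredients are standard. The local optimality of BP is well known [3], [6], as are the tree-likeness of sparse block models [9] and the sum-product recursion [10]. We include a direct proof of what we use. The Bhattacharyya bound is classical [8] and is applied to this model in [4], [5]. Counts of revealed labels are used for block models in [7]. The Poisson law of the cue count, and the passage from a threshold rule to an output of size $K$, both appear in [1], [2].

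*Notation:* We write $\Delta$ for symmetric difference, $\chi$ for an indicator, $\delta i$ for the set of neighbours of $i$, and $\mathrm{Bin}$ and $\mathrm{Poi}$ for the binomial and Poisson laws. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $n\to\infty$ with the constants $a,b,\kappa,\alpha,\beta$ below held fixed.

Section II fixes the model. Section III recalls the algorithm and proves its local optimality. Section IV proves the error bound, and Section V concludes.

## II. System Model

Let $K=\kappa n$, $p=a/n$ and $q=b/n$, where $0<\kappa<1$ and $a>b>0$. Put $\rho=a/b$, so that

$$\lambda=\frac{\kappa^2b(\rho-1)^2}{1-\kappa}. \tag{2}$$

The community $S$ is a uniformly random $K$-subset of $V=\{1,\dots,n\}$, and $\sigma_i=\chi_{\{i\in S\}}$ is the label of node $i$. Given $S$, all edges and all cue indicators $c_i\in\{0,1\}$ are independent. The pair $uv$ is an edge with probability $q\rho^{\sigma_u\sigma_v}$, and

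$$\mathbb P(c_i=1\mid\sigma_i=1)=\alpha\beta,\qquad \mathbb P(c_i=1\mid\sigma_i=0)=\frac{\kappa\alpha(1-\beta)}{1-\kappa}.$$

Here $\alpha>0$ and $0<\beta\le1$ are such that both numbers are probabilities. We write $\pi_s=\mathbb P(\sigma_i=s)$ and $\pi_{s,c}=\mathbb P(\sigma_i=s,c_i=c)$. Thus $\pi_1=\kappa$, $\pi_0=1-\kappa$, and

$$\begin{aligned}\pi_{1,1}&=\kappa\alpha\beta,&\pi_{1,0}&=\kappa(1-\alpha\beta),\\ \pi_{0,1}&=\kappa\alpha(1-\beta),&\pi_{0,0}&=1-\kappa-\kappa\alpha(1-\beta).\end{aligned}$$

## III. Belief Propagation Algorithm

We state the algorithm of [1] in terms of the odds $X=(\pi_1/\pi_0)e^{R}$, where $R$ is the log-likelihood ratio used there. This change of variable does not affect the output.

---

**Algorithm 1** BP with imperfect cues [1], with $t\ge2$ rounds

1. Set $X^0_{j\to i}=\pi_1/\pi_0$ on every directed edge.
2. For $k=0,\dots,t-2$, set
$$X^{k+1}_{j\to i}=e^{-\kappa(a-b)}\,\frac{\pi_{1,c_j}}{\pi_{0,c_j}}\prod_{l\in\delta j\setminus\{i\}}\frac{1+\rho X^k_{l\to j}}{1+X^k_{l\to j}}. \tag{3}$$
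3. For each node $j$, compute the belief $X_j^t$ by (3) with $k=t-1$ and the product taken over all of $\delta j$.
4. Return a set $\widehat S$ of $K$ nodes with the largest beliefs, breaking ties arbitrarily.

---

Odds take values in $[0,\infty]$, and $(1+\rho X)/(1+X)$ equals $\rho$ at $X=\infty$. This covers exact cues.

Fix a node $i$, and call a node *inner* if its distance from $i$ is less than $t$. The *view* $H$ consists of the inner nodes, their cue indicators, and all edges that meet them, together with the endpoints of those edges. Nodes keep their names. Let $\widehat S_0=\{j:X_j^t>1\}$, and let $p_e=\mathbb P(i\in\widehat S_0\Delta S)$, which by symmetry does not depend on $i$.

The next lemma says that no test based on $H$ does asymptotically better than $\widehat S_0$.

**Lemma 1** *If $t=o(\log n)$, then*

$$p_e\le\sum_T\min_{s\in\{0,1\}}\mathbb P(H=T,\sigma_i=s)+o(1), \tag{4}$$

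*where $T$ ranges over the views of positive probability.*

*Proof:* Call a view *good* if it is a tree with at most $n^{1/3}$ nodes.

*Step 1: $H$ is good with probability $1-o(1)$.* The expected number of paths of length $k$ from $i$ is at most $n^kp^k=a^k$. So $H$ has on average at most $\sum_{k\le t}a^k=n^{o(1)}$ nodes.

If $H$ is not a tree, take an edge outside its breadth-first tree, and walk from $i$ to the cycle this edge closes and then around it. This gives a path from $i$ of some length $k<2t$ whose last node has a further edge to an earlier node of the path. The expected number of such configurations is at most $\sum_{k<2t}a^k\,kp=n^{-1+o(1)}$. Markov's inequality, applied to both counts, proves the claim.

*Step 2: the probability of a good view.* Let $T$ be good, with node set $U$, inner node set $I$, and $m=|U|$. Fix labels $(s_v)_{v\in U}$. The event $\{H=T,\ \sigma_U=s_U\}$ consists of four requirements, the last three of which are independent given $S$.

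- *The labels on $U$ are $s_U$.* By sampling without replacement, this has probability $(1+O(m^2/n))\prod_{v\in U}\pi_{s_v}$.
- *The cues on $I$ are those of $T$.* This has conditional probability $\prod_{v\in I}\pi_{s_v,c_v}/\pi_{s_v}$.
- *The edges of $T$ are present.* This has conditional probability $q^{m-1}\prod_{uv\in T}\rho^{s_us_v}$.
- *All other pairs that meet $I$ are absent.* For $v\in I$ we have $\sum_{u\in V}q\rho^{\sigma_us_v}=b+\kappa(a-b)s_v$. Summing over $v\in I$ counts each of these pairs once, with a surplus of at most $m^2$ terms that have $u,v\in U$. There are at most $mn$ pairs, and $\log(1-x)=-x+O(x^2)$. So the conditional probability is $(1+O(m^2/n))\prod_{v\in I}e^{-b-\kappa(a-b)s_v}$.

Multiplying, we get, uniformly in $T$ and $s_U$,

$$\mathbb P(H=T,\sigma_U=s_U)=(1+O(n^{-1/3}))\,C_T\prod_{v\in U}\phi_v(s_v)\prod_{uv\in T}\rho^{s_us_v}. \tag{5}$$

Here $C_T=q^{m-1}e^{-b|I|}$, while $\phi_v(s)=\pi_{s,c_v}e^{-\kappa(a-b)s}$ for inner $v$ and $\phi_v(s)=\pi_s$ for $v$ at depth $t$.

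*Step 3: BP sums (5) over the labels.* Root $T$ at $i$. Restrict the two products in (5) to the subtree rooted at $v$, and let $Z_v(s)$ be the sum of the resulting expression over the labellings of that subtree with $s_v=s$. Then

$$Z_v(s)=\phi_v(s)\prod_{l\text{ child of }v}\big(Z_l(0)+\rho^sZ_l(1)\big).$$

By induction, $Z_v(0)$ and $Z_v(1)$ are not both zero. The ratio $Z_v(1)/Z_v(0)$ equals $\pi_1/\pi_0$ at depth $t$ and obeys (3) at inner nodes. Hence $X_i^t=Z_i(1)/Z_i(0)$ on $\{H=T\}$, so the rule $\widehat S_0$ chooses for $i$ a label that maximises $Z_i(s)$. On the other hand, (5) gives

$$\mathbb P(H=T,\sigma_i=s)=(1+O(n^{-1/3}))\,C_TZ_i(s).$$

The probability that $H=T$ and $i$ is misclassified is therefore at most $(1+O(n^{-1/3}))\min_s\mathbb P(H=T,\sigma_i=s)$. Summing over good $T$ and using Step 1 gives (4). □

## IV. Asymptotic Error Analysis

We first bound the error at fixed $a$ and $b$. Define

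$$\gamma_0=\kappa\alpha b,\qquad \gamma_1=\kappa\alpha b\,\big(1+\beta(\rho-1)\big),\qquad J=\tfrac12\big(\sqrt{\gamma_1}-\sqrt{\gamma_0}\big)^2,$$

and

$$A=\frac1\kappa\sum_{c\in\{0,1\}}\sqrt{\pi_{0,c}\pi_{1,c}}=\alpha\sqrt{\beta(1-\beta)}+\sqrt{(1-\alpha\beta)\Big(\frac{1-\kappa}{\kappa}-\alpha(1-\beta)\Big)}.$$

**Proposition 1** *If $2\le t=o(\log n)$, then*

$$\limsup_{n\to\infty}\frac{\mathbb E|\widehat S\Delta S|}{K}\le 2Ae^{-J}.$$

*Proof:* Let $D_i$ be the number of cued neighbours of $i$. Given $\sigma_i=s$, it is independent of $c_i$ and is the sum of independent variables with laws

$$\mathrm{Bin}\big(K-s,\ \alpha\beta q\rho^s\big)\quad\text{and}\quad\mathrm{Bin}\Big(n-K-1+s,\ \frac{\kappa\alpha(1-\beta)}{1-\kappa}\,q\Big).$$

Its conditional law therefore tends to $\mathrm{Poi}(\gamma_s)$ in total variation. Write $g_s(d)=e^{-\gamma_s}\gamma_s^d/d!$, and note that

$$\sum_{d\ge0}\sqrt{g_0(d)g_1(d)}=e^{-(\gamma_0+\gamma_1)/2+\sqrt{\gamma_0\gamma_1}}=e^{-J}. \tag{6}$$

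Since $t\ge2$, the view determines $(c_i,D_i)$. Group the terms of (4) by the value of this pair. A sum of minima is at most the minimum of the sums, so

$$\limsup_{n\to\infty}p_e\le\sum_{c,d}\min_s\pi_{s,c}\,g_s(d)\le\sum_{c,d}\sqrt{\pi_{0,c}\pi_{1,c}\,g_0(d)g_1(d)}=\kappa Ae^{-J}. \tag{7}$$

Finally, one of $\widehat S$ and $\widehat S_0$ contains the other, and $|\widehat S|=|S|$. Hence $|\widehat S\Delta\widehat S_0|=\big||S|-|\widehat S_0|\big|\le|\widehat S_0\Delta S|$, and the triangle inequality gives

$$|\widehat S\Delta S|\le2|\widehat S_0\Delta S|. \tag{8}$$

Thus $\mathbb E|\widehat S\Delta S|/K\le2p_e/\kappa$, and (7) completes the proof. □

The main result follows by letting $b$ grow. As in [1], $\lambda$ and $\kappa$ are held fixed in this limit, so $a$ is determined by (2). We write upper limits, which are what the argument in [1] also bounds.

**Theorem 1** ([1, Theorem 1]) *Let $\lambda,\alpha,\beta>0$. Let $t\ge2$ be fixed or, more generally, satisfy $t=o(\log n)$. Then*

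$$\limsup_{b\to\infty}\limsup_{n\to\infty}\frac{\mathbb E|\widehat S\Delta S|}{K}\le2\left(\alpha\sqrt{\beta(1-\beta)}+\sqrt{(1-\alpha\beta)\Big(\frac{1-\kappa}{\kappa}-\alpha(1-\beta)\Big)}\right)e^{-\frac{\lambda\alpha\beta^2(1-\kappa)}{8\kappa}}.$$

*In particular, the left-hand side tends to $0$ as $\kappa\to0$.*

*Proof:* By (2), $\rho\to1$ as $b\to\infty$, and

$$J=\frac{(\gamma_1-\gamma_0)^2}{2(\sqrt{\gamma_0}+\sqrt{\gamma_1})^2}=\frac{\lambda\alpha\beta^2(1-\kappa)}{2\kappa\big(1+\sqrt{1+\beta(\rho-1)}\big)^2}\ \longrightarrow\ \frac{\lambda\alpha\beta^2(1-\kappa)}{8\kappa}. \tag{9}$$

Proposition 1 now gives the bound. By the Cauchy-Schwarz inequality, $A\le\sqrt{(1-\kappa)/\kappa}$, so the bound vanishes as $\kappa\to0$. □

*Remark (number of rounds):* The algorithm of [1] updates its messages at least once before forming beliefs, which is our condition $t\ge2$. The recursions analysed there start from messages that already include the sender's cue, that is, $X^0_{j\to i}=\pi_{1,c_j}/\pi_{0,c_j}$. For that initialisation, add the cues at depth $t$ to the view and take $\phi_v(s)=\pi_{s,c_v}$ at those nodes. The proof is otherwise unchanged, and $t\ge1$ suffices. The theorem in [1] is derived for fixed $t$. Depths of order $\log n$, although permitted in the algorithm listing there, are analysed neither in [1] nor here.

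We close with the naive detector considered in [1], which returns a set $\widetilde S$ of $K$ nodes with the largest values of $D_i$.

**Corollary 1** *We have*

$$\limsup_{n\to\infty}\frac{\mathbb E|\widetilde S\Delta S|}{K}\le2\sqrt{\frac{1-\kappa}{\kappa}}\,e^{-J}.$$

*For all $\lambda,\alpha,\beta>0$, this tends to $0$ when $b\to\infty$ and then $\kappa\to0$.*

*Proof:* Consider the rule that selects $i$ when $\pi_1g_1(D_i)>\pi_0g_0(D_i)$. Its error probability tends to $\sum_d\min_s\pi_sg_s(d)$, which is at most $\sqrt{\kappa(1-\kappa)}\,e^{-J}$ by (6). Since $\gamma_1>\gamma_0$, it is a threshold rule in $D_i$, so the argument for (8) applies to $\widetilde S$. The last claim follows from (9). □

This corrects the comment after equation (15) of [1], which infers from $\rho\to1$ that the naive detector fails. The ratio $\gamma_1/\gamma_0$ does tend to one. However, the separation in standard deviations is $(\gamma_1-\gamma_0)/\sqrt{\gamma_0}=\beta\sqrt{\alpha\lambda(1-\kappa)/\kappa}$, which does not depend on $b$ and diverges as $\kappa\to0$.

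## V. Conclusions

The error bound of [1] follows from the local optimality of BP and a single sum over two Poisson laws. The threshold $1/e$ disappears because the cued neighbours of a node already identify its label with high probability when the community is small. Density evolution remains useful for measuring how much the later rounds of BP improve on this count, but the theorem does not require it.
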